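# An approximation scheme for hierarchical k-median and k-means on the meaningful levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical clustering asks for nested clusterings of several granularities. Optimal clusterings of different sizes need not be nested, and the known algorithms for hierarchical k-median and k-means guarantee only constant factors, even against the best hierarchy. We remove this loss on the levels where the optimal cost drops sharply. Call a size $k$ *$q$-meaningful* if $\mathrm{OPT}_{k-q}\ge(1+1/q)\mathrm{OPT}_k>0$. For fixed $q$ and $\varepsilon$, and any set of $q$-meaningful sizes, we construct in deterministic polynomial time a hierarchy whose worst approximation ratio on these sizes is within $1+\varepsilon$ of the best possible. The numbers of levels and clusters are unrestricted, and no extra centers are used. The result covers k-median and k-means in every finite metric, and Euclidean k-means in any dimension. If the data points are distinct and allowed as centers, and the set includes every size at which one more center halves the optimal cost, all other levels can be added with a ratio depending only on $q$ and $\varepsilon$. Under Gap-ETH, the exponent of the running time must grow polynomially with $1/\varepsilon$. Unless P = NP, the scheme does not extend to $\alpha$-relaxed metrics for any $\alpha>1$.

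## 1. Introduction

Clustering divides a data set into groups of similar objects. Many data sets have groups at several scales, such as species within families or topics within subjects. A hierarchical clustering describes all these scales by one tree.

The levels of such a tree are not equally informative. Cai et al. [1] proposed to identify the meaningful levels and build the hierarchy on those alone. They bounded the influence of a low level on the cost of a higher one, and obtained a bottom-up framework with ratio $13+\varepsilon$ for k-median. This leaves a basic question. *If only the meaningful levels matter, can we compute an essentially optimal hierarchy on them?*

The answer depends on what is called meaningful. The criterion of [1] only asks that the costs of consecutive levels be far apart. It cannot lead to an approximation scheme, because a single level is already APX-hard. We use the elbow criterion, formalized by Ostrovsky et al. [2]: a level is meaningful if the data cannot be described nearly as well with slightly fewer clusters. Let $\mathrm{OPT}_k$ be the optimal cost with $k$ centers, with $\mathrm{OPT}_k=\infty$ for $k\le0$. For an integer $q\ge1$, a size $k$ is **$q$-meaningful** if

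$$\mathrm{OPT}_{k-q}\ \ge\ (1+1/q)\,\mathrm{OPT}_k>0 .$$

This includes every size of positive cost at which one center accounts for a factor $1+1/q$. It also includes more gradual elbows and the top $q$ levels.

Meaningful levels can conflict. Consider k-median on the line, with $10,5,5,10$ points at the locations $0,2,3,5$. Here $\mathrm{OPT}_3=5$, $\mathrm{OPT}_2=20$ and $\mathrm{OPT}_1=55$, so the sizes 3 and 2 are both 1-meaningful. Table 1 shows that the best hierarchy is optimal on neither level. It does not even assign every point to its nearest center.

**Table 1.** Three hierarchies on 1-dimensional data.

| Hierarchy | Cost, size 3 | Cost, size 2 | Worst ratio |
|---|---|---|---|
| Keep the optimal 3-clustering | 5 | 25 | 5/4 |
| Keep the optimal 2-clustering | 10 | 20 | 2 |
| As in the first row, but group one point at 3 with the points at 5 | 6 | 24 | 6/5 |

The right benchmark for a set $K$ of sizes is therefore $\rho(K)$, the smallest worst-level ratio of any hierarchy with these sizes on the given data.

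Approximation schemes for one meaningful level are known [3,4], but they do not give this benchmark. A hierarchy must balance an unbounded number of objectives. Moreover, the cluster sizes chosen at the bottom affect every higher level, so an error of $1+\varepsilon$ per level compounds. We control these errors with *capacities*, which are upper bounds on cluster sizes. On a meaningful level, the geometry of the data determines all but constantly many capacities afresh. The remaining ones are passed upward without further loss. Each level can then be checked from a constant number of levels beneath it.

Our contributions are as follows.

- For k-median and k-means in any finite metric, and any set $K$ of $q$-meaningful sizes, we find a hierarchy of ratio at most $(1+\varepsilon)\rho(K)$ (Theorem 2). The time is $N^{\mathrm{poly}(q/\varepsilon)}$, where $N$ counts the points and candidate centers. To our knowledge, this is the first approximation scheme for these objectives with unbounded numbers of levels and clusters in general metrics.
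- We extend it to a complete hierarchy with ratio $2^{\mathrm{poly}(q/\varepsilon)}$ on all other levels. This requires distinct data points that are allowed as centers, and that $K$ contain all 1-meaningful sizes (Theorem 3).
- We obtain corresponding results for Euclidean k-means with arbitrary centers (Corollary 2).
- We show that the exponent must be polynomial in $1/\varepsilon$ under Gap-ETH, and that the problem is APX-hard in the $\alpha$-relaxed metrics of [1] (Theorem 4).

Section 2 reviews related work and Section 3 fixes the notation. Section 4 presents the general framework. Section 5 applies it to meaningful levels, and Section 6 adds the other levels. Section 7 gives two case studies, Section 8 proves the lower bounds, and Section 9 concludes.

## 2. Related work

For a single level, local search gives constant factors for metric k-median [5] and k-means [6]. The k-median ratio was improved to $2+\varepsilon$ in [7], and a recent preprint gives $1+2/e+\varepsilon$ [8], matching the hardness bound of [9]. Euclidean k-means is also APX-hard [10].

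Dasgupta and Long [11] introduced level-wise guarantees for hierarchies. Plaxton [12] obtained a constant factor for k-median. Lin et al. [13] reduced it to 20.71 times the ratio of the underlying single-level algorithm, and Dai [14] reduced 20.71 to 16. Arutyunova and Röglin [15] studied the worst-case value of the best ratio, called the price of hierarchy. For k-median it is at least the golden ratio [16]. These works bound the ratio over all instances, whereas we approach the best ratio of the given instance.

Awasthi, Blum and Sheffet [3] gave approximation schemes for one level under the elbow condition. Cohen-Addad and Schwiegelshohn [4] showed that local search is such a scheme. These are the closest earlier results. Our anchors (Lemmas 3 and 7) adapt their observation that all but a few clusters are cheap and well separated. Balcan and Liang [17] use a tree to recover one optimal clustering under a different stability assumption. Ben-David [18] discusses how restrictive such assumptions are, and his caution applies here too.

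From [1] we take the idea that a much cheaper level can stand in for the data. We also use the rounding method of Beck and Fiala [19], and the usual practice of guessing large items before rounding a program with several budgets [20].

## 3. Preliminaries

Let $D$ be a data set of $n$ points, possibly coinciding, and let $F$ be a finite set of candidate centers. Both lie in a space with metric $d$. Put $N=n+|F|$. Fix $z=1$ for k-median or $z=2$ for k-means. The cost of $S\subseteq F$ is $\sum_{p\in D}d(p,S)^z$, and $\mathrm{OPT}_k$ is its minimum over $|S|\le k$. We assume $0<\varepsilon\le1$, and omit factors polynomial in the input length from running times.

For $x,y\ge0$ and $0<\gamma\le1$ we have

$$(x+y)^z\le(1+\gamma)x^z+(2/\gamma)y^z,\qquad (x+y)^z\le2x^z+2y^z.\tag{1}$$

A *hierarchy* with sizes $n\ge k_1>\dots>k_h\ge1$ has levels $L_0=D,L_1,\dots,L_h$. Level $L_i$ has at most $k_i$ nodes, each located at a point of $F$. *Layer $i$* gives every member of $L_{i-1}$ a parent in $L_i$. We write $a_j(u)$ for the ancestor of $u$ in $L_j$, and $m(u)$ for the number of data points beneath $u$. The cost of level $j$ is

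$$C_j=\sum_{p\in D}d(p,a_j(p))^z,\qquad C_0=0.$$

Nodes may share a location. Splitting nodes from the bottom up therefore gives exactly $k_i$ nonempty clusters at no cost. For $K=\{k_1,\dots,k_h\}$, define

$$\rho(K)=\min_{\text{hierarchies}}\ \max_j\ C_j/\mathrm{OPT}_{k_j}.$$

There is an absolute integer constant $\beta$ such that a set $S_k$ of at most $k$ centers and cost at most $\beta\,\mathrm{OPT}_k$ can be found in deterministic polynomial time, also for weighted data [5,6]. The next two lemmas are known. We include their short proofs.

**Lemma 1** (cf. [12,13]). *For any weighted data set and any sizes, a hierarchy of ratio at most $R_0=64\beta$ can be found in polynomial time.*

**Proof.** We may assume that $f_k=\mathrm{cost}(S_k)^{1/z}$ is nonincreasing in $k$. Group the sizes by the integer $t$ with $4^{t-1}<f_k\le4^t$, with a separate group for $f_k=0$. All sizes in a group use the solution $S$ of its smallest size. Attach every node to the nearest node of the next level.

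If $p$ is at distance $x$ from its ancestor in the previous group, it is within $2x+d(p,S)$ of its new ancestor. By Minkowski's inequality and induction, the levels of group $t$ satisfy $C^{1/z}\le2\cdot4^t<8f_k$. ∎

**Lemma 2** (cf. [19]). *Suppose each of several items has a probability distribution over its options. Each option adds nonnegative amounts to at most $s$ rows. In polynomial time we can choose one option of positive probability per item, so that each row exceeds its expected total by at most $2s$ times the largest amount that such an option adds to it.*

**Proof.** Treat the probabilities as variables. Call a row active if more than $2s$ fractional variables contribute to it. If $f>0$ variables are fractional, they belong to at most $f/2$ items, and fewer than $f/2$ rows are active. Some nonzero change of these variables therefore preserves all item sums and all active rows. Follow it until a variable reaches 0 or 1, and repeat. Once a row is inactive, at most $2s$ of its variables change. ∎

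## 4. A general hierarchical approximation framework

In this section we are given sizes $k_1>\dots>k_h$ and budgets $0<T_1\le\dots\le T_h$. Put $T_0=0$. A hierarchy *meets the budgets* if $C_j\le T_j$ for all $j$.

### 4.1. Anchors

An *anchor* is a center $c\in F$ with a radius $r_c>0$ and a *core* $Z_c\subseteq D$. We require that $Z_c$ contain all data points within distance $r_c$ of $c$, and none farther than $3r_c$. We also require that $c$ minimize $\sum_{p\in Z_c}d(p,c)^z$ over $F$.

For an integer $g\ge1$, a set $W$ of anchors is a *$g$-anchor system* for size $k$ and budget $T$ if:

- **(A1)** $|W|\ge k-g$.
- **(A2)** $d(c,c')>4r_c+4r_{c'}$ for distinct $c,c'\in W$.
- **(A3)** $|Z_c|\,r_c^z\ge T/g$ for every $c\in W$.
- **(A4)** $\sum_{c\in W}\sum_{p\in Z_c}d(p,c)^z\le gT$.

The input is *$g$-regular* if each level $i$ comes with a $g$-anchor system $W_i$ for $(k_i,T_i)$, and $T_{i+g}\ge2T_i$ whenever $i+g\le h$. We assume this for the rest of the section.

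Put $\gamma=\varepsilon/100$. Let $\eta\le1/2$ be the largest power of two for which $\ell=g\log_2(1/\eta)$ satisfies

$$100\,g\,\ell\,\eta\le\gamma^2,\tag{2}$$

and put $\kappa=7g/\eta$. The numbers $1/\eta$, $\ell$ and $\kappa$ are polynomial in $g/\varepsilon$.

The first lemma moves almost all nodes of a level to anchors. It does not assume that points are assigned to their nearest nodes.

**Lemma 3.** *Let $W$ be a $g$-anchor system for $(k,T)$, and let $a$ assign $D$ to at most $k$ nodes at cost at most $T$. In polynomial time we can match all but $6g/\eta$ anchors $c$ to distinct nodes $v_c$ such that, with $P_c=a^{-1}(v_c)$:*

1. *$|P_c\cap Z_c|\ge(1-\gamma)|Z_c|$;*
2. *$\sum_{p\in P_c}d(p,c)^z\le2\eta T$;*
3. *moving every $v_c$ to $c$ leaves a total cost of at most $(1+10\gamma)T$.*

**Proof.** Let $e_c=\sum_{p\in Z_c}\big(d(p,c)^z+d(p,a(p))^z\big)$. The cores are disjoint, so $\sum_ce_c\le(g+1)T$. Discard the at most $(g+1)/\eta$ anchors with $e_c>\eta T$.

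For a remaining anchor, take $p\in Z_c$ with the smallest term in $e_c$, and put $v_c=a(p)$. By (1), (A3) and (2),

$$d(c,v_c)^z\le2\eta T/|Z_c|\le2\eta g\,r_c^z\le(\gamma r_c)^z.$$

The closed balls of radius $4r_c$ around the remaining anchors are disjoint, and each contains a node. There are at least $k-g-(g+1)/\eta$ such balls. Hence at most $g+(g+1)/\eta$ of them contain a second node. Discard these anchors too. Finally, discard the at most $1/\eta$ anchors whose cluster $P_c$ costs more than $\eta T$. In total at most $6g/\eta$ anchors are discarded.

Fix a surviving anchor $c$. Every $p\in Z_c\setminus P_c$ has $d(p,a(p))>r_c$. Thus $|Z_c\setminus P_c|\,r_c^z\le\eta T\le\eta g|Z_c|r_c^z$, which gives the first claim.

Put $\delta_p=d(p,c)^z-d(p,v_c)^z$. The optimality of $c$ for its core gives $\sum_{p\in Z_c}\delta_p\le0$. Therefore

$$\sum_{p\in P_c}\delta_p\le\sum_{p\in P_c\setminus Z_c}\delta_p-\sum_{p\in Z_c\setminus P_c}\delta_p.$$

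In the first sum on the right, $d(p,c)>r_c$. Hence $d(p,v_c)\ge(1-\gamma)d(p,c)$, and $\delta_p\le3\gamma\,d(p,a(p))^z$. In the second sum, $d(p,c)\le3r_c$, so $-\delta_p\le7\gamma r_c^z\le7\gamma\,d(p,a(p))^z$.

The cost of $P_c$ thus rises by at most $10\gamma\eta T\le\eta T$. Each point lies in at most one cluster and one core, so the total cost rises by at most $10\gamma T$. ∎

### 4.2. Plans

The *base* $b(j)$ of level $j\ge1$ is the largest $b\ge0$ with $T_b\le\eta T_j$. Regularity gives $j-\ell\le b(j)<j$.

Layer $i$ is *wide* if $b(i)=i-1$, and *narrow* otherwise. Layer 1 is always wide. Among the layers $b(j)+1,\dots,j$, only the first can be wide. Indeed, $b(j)+2\le i\le j$ implies $T_{i-1}>\eta T_j\ge\eta T_i$.

A *plan* is a hierarchy with two kinds of nodes. Level $i\ge1$ has one *anchored* node at each anchor of $W_i$, with at most $\kappa$ anchors omitted. It also has at most $\kappa$ *free* nodes at arbitrary locations of $F$. A plan assigns the following capacities:

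- a data point has $w(p)=1$;
- an anchored node has $w(c)=(1+\gamma)|Z_c|$;
- a free node has $w(v)=(1+7\gamma)x$ for a chosen $x\in\{0,\dots,n\}$.

For $v\in L_j$, let $U(v)$ be its descendants in $L_{b(j)}$, and put

$$\Lambda(v)=\sum_{u\in U(v)}w(u)\,d(u,v)^z.$$

Let $w^f(v)$ be the total capacity of the free members of $U(v)$, and $w^o(v)$ that of the other members. Level $j$ is *strict* or *valid* if it satisfies the corresponding column of Table 2. By (2), a strict level is valid.

**Table 2.** Conditions on level $j$ of a plan.

| | Strict | Valid |
|---|---|---|
| (P1) | $\sum_{v\in L_j}\Lambda(v)\le(1+21\gamma)T_j$ | $\sum_{v\in L_j}\Lambda(v)\le(1+30\gamma)T_j$ |
| (P2), $v$ anchored | $\Lambda(v)\le9\eta T_j$ | $\Lambda(v)\le\gamma T_j/(4g)$ |
| (P3), $v$ free | $w^f(v)+(1+3\gamma)w^o(v)\le w(v)$ | $w^f(v)+w^o(v)\le w(v)$ |

These conditions involve only the levels $b(j),\dots,j$. The next lemma shows that they control the true costs, with no loss depending on $h$.

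**Lemma 4.** *If all levels of a plan are valid, then $m(v)\le w(v)$ for every node, and $C_j\le(1+\varepsilon)T_j$ for every $j$.*

**Proof.** We use induction on $j$. The case $j=0$ is trivial. Let $b=b(j)$, so that $C_b\le2T_b\le2\eta T_j$. Apply (1) along $p,a_b(p),a_j(p)$, and use $m\le w$ on $L_b$. This gives

$$C_j\le(1+\gamma)\sum_{v\in L_j}\Lambda(v)+\frac2\gamma C_b\le\big((1+\gamma)(1+30\gamma)+\gamma\big)T_j\le(1+\varepsilon)T_j.$$

For a free node, $m(v)\le w(v)$ follows from (P3). The points beneath an anchored node $c$ cost at most

$$2\Lambda(c)+2C_b\le\gamma T_j/g\le\gamma|Z_c|r_c^z.$$

Each of them that lies outside $Z_c$ costs more than $r_c^z$. Hence $m(c)\le(1+\gamma)|Z_c|$. ∎

In a narrow layer, the *default parent* of a node is the nearest node of the next level, with ties broken by a fixed rule. A node with any other parent is an *exception*.

**Lemma 5.** *A hierarchy that meets the budgets can be turned, in polynomial time, into a plan in which all levels are strict and every narrow layer has at most $4\kappa$ exceptions. In this plan $w(u)\le2m(u)$ for all $u$, and $C_j\le2T_j$ for all $j$.*

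**Proof.** Apply Lemma 3 to every level, and move the matched nodes to their anchors. Keep all parents. Now $C_j\le(1+10\gamma)T_j$. Level $j$ has at least $k_j-g-6g/\eta\ge k_j-\kappa$ anchored nodes. Declare the other nodes free, with $w(v)=(1+7\gamma)m(v)$.

By Lemma 3(1), every anchored node has $w(u)\le(1+3\gamma)m(u)$. The same holds for data points. Since $(1+3\gamma)^2\le1+7\gamma$, the strict form of (P3) follows. Also $w\le(1+7\gamma)m$ everywhere.

Let $b=b(j)$. By (1) and (2),

$$\sum_{p}d(a_b(p),a_j(p))^z\le(1+\gamma)C_j+(2/\gamma)C_b\le(1+13\gamma)T_j.$$

Multiplying by $1+7\gamma$ gives (P1). For an anchored $v\in L_j$, Lemma 3(2) gives $\Lambda(v)\le(1+7\gamma)(4\eta T_j+2C_b)\le9\eta T_j$, which is (P2).

Now let layer $i$ be narrow, and let $c\in L_{i-1}$ be anchored. Suppose its parent is farther than $4r_c$ from $c$. Then at least half of $Z_c$ lies beneath this parent, at distance more than $r_c$ from it. These points contribute at least $T_{i-1}/(2g)>\eta T_i/(2g)$ to $C_i$. So there are at most $4g/\eta$ such nodes $c$.

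At least $k_{i-1}-11g/\eta$ anchored nodes remain, each with its parent in its own ball of radius $4r_c$. The balls are disjoint and $|L_i|\le k_{i-1}$. Hence at most $11g/\eta$ of them contain a second node of $L_i$. In every other ball the parent is the default one. Counting also the free nodes, there are at most $22g/\eta\le4\kappa$ exceptions. ∎

### 4.3. The construction algorithm

Lemma 5 lets us enumerate the narrow layers. A wide layer has exponentially many choices, and we find it by rounding.

**Lemma 6.** *Let layer $b+1$ be wide, and let $J=\{j:b(j)=b\}$. Fix the nodes and capacities of the levels $b,\dots,\max J$, and fix the layers $b+2,\dots,\max J$. If some choice of layer $b+1$ makes all levels in $J$ strict, then we can find a choice that makes them valid in time $N^{O(\ell^2\kappa/\gamma)}$.*

**Proof.** Enumerate the parents of the at most $\kappa$ free nodes of $L_b$. Regard the other members of $L_b$ as items, and their possible parents as options.

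Each strict condition becomes a row with nonnegative coefficients and an upper bound. For (P1) and (P2), we subtract the contribution of the free nodes from the bound. For (P3), the row is

$$w^o(v)\le\omega(v):=\frac{w(v)-w^f(v)}{1+3\gamma}.\tag{3}$$

Since $|J|\le\ell$, each option contributes to at most $s=2\ell$ rows. There are at most $\ell(\kappa+1)$ rows of types (P1) and (P3).

Call an option *large* if it uses more than a fraction $\gamma/(2s)$ of the bound of such a row. A strict solution uses at most $2s\ell(\kappa+1)/\gamma$ large options. Enumerate them and fix them. Forbid all other large options, and all options that alone exceed a bound.

For the correct choices, the linear relaxation on the remaining items is feasible. Solve it and apply Lemma 2. Rows (P1) and (P3) end within a factor $1+\gamma$ of their bounds. Rows (P2) end within a factor $1+4\ell$, and $9\eta(1+4\ell)\le\gamma/(4g)$ by (2). Thus all levels in $J$ are valid. We check validity directly, and ignore choices for which it fails. ∎

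The *state* of level $i$ lists its omitted anchors and its free nodes, with their locations and capacities. If layer $i$ is narrow, the state also lists at most $4\kappa$ exceptions with their parents. Each level has $N^{O(\kappa)}$ states.

**Algorithm 1.** Hierarchy construction (sizes $k_i$, budgets $T_i$, anchor systems $W_i$)

1. Define the following tests on a sequence of states.
   - Each level $i$ has between 1 and $k_i$ nodes, and its exceptions refer to existing nodes.
   - Each level $j$ for which layer $b(j)+1$ is narrow is valid.
   - For each wide layer, the procedure of Lemma 6 finds a valid choice.
2. Find a sequence of states that passes all tests, by dynamic programming over $\ell$ consecutive states.
3. If there is none, report that the budgets cannot be met. Otherwise output the plan given by the states and the wide layers found.

**Theorem 1.** *On a $g$-regular input, Algorithm 1 runs in time $N^{\mathrm{poly}(g/\varepsilon)}$. It returns a hierarchy with $C_j\le(1+\varepsilon)T_j$ for all $j$, or correctly reports that no hierarchy meets the budgets.*

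**Proof.** Every test reads at most $\ell+1$ consecutive states. Step 2 is therefore a path search in a layered graph with $hN^{O(\kappa\ell)}$ vertices. Lemma 6 bounds the time per test.

The conditions on level $j$ involve no wide layer other than layer $b(j)+1$. Hence the choices for different wide layers do not interfere. A passing sequence gives a plan with all levels valid, and Lemma 4 bounds its costs. Conversely, if the budgets can be met, the states of the plan in Lemma 5 pass all tests. ∎

## 5. Clustering on the meaningful levels

We now show that meaningful sizes give regular inputs. The anchors come from any constant-factor solution.

**Algorithm 2.** Anchor construction (size $k$, budget $T$, parameter $g$)

1. Compute $S=S_k$. If $k\le g$ or $|S|=1$, return the empty set.
2. For each $s\in S$, put $r_s=d(s,S\setminus\{s\})/11$ and $Z_s=\{p\in D:d(p,s)\le2r_s\}$. Let $c_s\in F$ be an optimal center for $Z_s$.
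3. Return all triples $(c_s,r_s,Z_s)$ with $d(c_s,s)\le r_s$ and $|Z_s|r_s^z\ge T/g$.

By the triangle inequality, the returned triples are anchors and satisfy (A2). They satisfy (A3) by construction. The sum in (A4) is at most $\mathrm{cost}(S)$, because $s$ is the nearest center of every point in $Z_s$. Only (A1) needs an assumption on $k$.

**Lemma 7.** *There is an absolute constant $c_0$ with the following property. If $k$ is $q$-meaningful, $\mathrm{OPT}_k\le T\le R\,\mathrm{OPT}_k$ and $g\ge c_0q^2R$, then Algorithm 2 returns a $g$-anchor system for $(k,T)$.*

**Proof.** Condition (A4) holds since $\mathrm{cost}(S)\le\beta T$. For (A1) we may assume $k>g$.

Put $\lambda=\mathrm{OPT}_k/q^2$. Some $k'\in(k-q,k]$ has $\mathrm{OPT}_{k'-1}-\mathrm{OPT}_{k'}\ge\lambda$. Take the largest such $k'$, so that $\mathrm{OPT}_{k'}\le2\,\mathrm{OPT}_k$. Let $O$ be an optimal solution for $k'$. It has exactly $k'\ge2$ centers.

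For $o\in O$, let $P_o$ be its cluster and put $\Delta_o=d(o,O\setminus\{o\})$. Sending $P_o$ to the center nearest to $o$ adds at least $\lambda$ to the cost. By (1),

$$\lambda\le\sum_{p\in P_o}d(p,o)^z+2|P_o|\Delta_o^z.$$

Call $o$ *tight* if $\sum_{p\in P_o}\big(d(p,o)^z+d(p,S)^z\big)\le10^{-5}\lambda$. These sums total at most $(2+\beta)q^2\lambda$, so $k-O(q^2)$ centers are tight.

A tight center has $|P_o|\Delta_o^z\ge\lambda/4$. By Markov's inequality, at least half of $P_o$ lies within $\Delta_o/100$ of both $o$ and $S$. In particular, some $s\in S$ lies within $\Delta_o/50$ of $o$.

The open balls of radius $\Delta_o/2$ are disjoint and $|S|\le k$. Hence, for $k-O(q^2)$ tight centers, $s$ is the only point of $S$ in the ball. For these centers $r_s\ge0.48\Delta_o/11\ge\Delta_o/23$, and $Z_s$ contains the above half of $P_o$. Therefore

$$|Z_s|r_s^z\ge\lambda/5000\ge T/g.$$

All but $O(q^2)$ of these $s$ also have $\sum_{p\in Z_s}d(p,s)^z\le\lambda/20000$. For them, (1) and the choice of $c_s$ give

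$$|Z_s|\,d(c_s,s)^z\le4\sum_{p\in Z_s}d(p,s)^z\le|Z_s|r_s^z.$$

So Algorithm 2 returns $k-O(q^2)\ge k-g$ anchors. ∎

The next lemma plays the role of the cost estimator in [1], and also selects the levels.

**Lemma 8.** *In time $N^{\mathrm{poly}(q/\varepsilon)}$ we can compute:*

1. *for each $q$-meaningful $k$, a number $x_k\in[\mathrm{OPT}_k,(1+\varepsilon)\mathrm{OPT}_k]$;*
2. *a set of $2q$-meaningful sizes that contains every $q$-meaningful size.*

**Proof.** Let $A=\mathrm{cost}(S_k)$, and reject $k$ if $A=0$. Run Algorithm 2 with $T=A$ and $g=\lceil c_0q^2\beta\rceil$. If (A1) fails, then $k$ is not $q$-meaningful, and we reject it.

Otherwise the output is a $2\beta g$-anchor system for every size $k'\le k$ and every budget in $[A/\beta,2A]$. Apply Theorem 1 with one level to a fine geometric grid of these budgets. This estimates $\min\{\mathrm{OPT}_{k'},2A\}$ from above, within a factor $1+\varepsilon$. Taking $k'=k$ gives the first part.

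For the second part, use accuracy $1/(10q)$. Accept $k$ if $k\le q$, or if the estimate for $k-q$ is at least $1+3/(4q)$ times the estimate for $k$. Since $2A\ge2\,\mathrm{OPT}_k$, every $q$-meaningful size is accepted. Every accepted size has $\mathrm{OPT}_{k-q}\ge(1+1/(2q))\mathrm{OPT}_k$. ∎

The following theorem is our main result.

**Theorem 2.** *Consider k-median or k-means in a finite metric, and let $K=\{k_1>\dots>k_h\}$ be any set of $q$-meaningful sizes.*

*(a) Let budgets with $\mathrm{OPT}_{k_j}\le T_j\le R\,\mathrm{OPT}_{k_j}$ be given. If some hierarchy meets them, then a hierarchy with $C_j\le(1+\varepsilon)T_j$ for all $j$ can be found deterministically in time $N^{\mathrm{poly}(qR/\varepsilon)}$.*

*(b) A hierarchy with $C_j\le(1+\varepsilon)\,\rho(K)\,\mathrm{OPT}_{k_j}$ for all $j$ can be found deterministically in time $N^{\mathrm{poly}(q/\varepsilon)}$.*

**Proof.** (a) Replace $T_i$ by $\min_{j\ge i}T_j$. This preserves the bounds on $T_i$. It also preserves feasibility, because moving all nodes of a level to their parents gives it the cost of the next level.

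Let $g=\lceil c_0q^2R\rceil$, and obtain anchor systems from Lemma 7. Since $k_{i+q}\le k_i-q$, the optimal cost grows by a factor of at least $1+1/q$ every $q$ levels. It therefore doubles every $q^2$ levels. For $c_0$ large enough,

$$T_{i+g}\ge2^{\lfloor g/q^2\rfloor}T_i/R\ge2T_i.$$

The input is thus $g$-regular, and Theorem 1 applies.

(b) Put $\varepsilon'=\varepsilon/7$, and compute the numbers $x_k$ of Lemma 8 with accuracy $\varepsilon'$. By Lemma 1, $1\le\rho(K)\le R_0$. For each power $\rho$ of $1+\varepsilon'$ in $[1,2R_0]$, run (a) with accuracy $\varepsilon'$, budgets $\rho x_{k_j}$ and $R=4R_0$. The smallest successful $\rho$ is at most $(1+\varepsilon')\rho(K)$. Its hierarchy has ratio at most $(1+\varepsilon')^3\rho(K)\le(1+\varepsilon)\rho(K)$. ∎

## 6. Completing the hierarchy

We next insert the levels that are not in $K$. The obstacle is that a wide layer may separate many nodes that an intermediate level ought to join. We first repair the layer so that this happens only a bounded number of times.

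**Lemma 9.** *In a plan for a $g$-regular input, let layer $b+1$ be wide and let the levels in $J=\{j:b(j)=b\}$ be strict. Suppose $L_b$ is linearly ordered and divided into intervals, called groups. Each group has a center, and $\hat u$ denotes the center of the group of $u$. Suppose that*

$$\sum_{u\in L_b}w(u)\,d(u,\hat u)^z\le\eta T_{b+1}.$$

*Then in polynomial time we can change layer $b+1$ so that all levels in $J$ are valid, and at most $X=\mathrm{poly}(g/\varepsilon)$ consecutive pairs within groups have different parents.*

**Proof.** For each non-free $u\in L_b$, define

$$\sigma(u)=\sum_{j\in J}w(u)\left(\frac{d(u,a_j(u))^z+d(u,\hat u)^z}{T_j}+\frac1{\omega(a_j(u))}\right).$$

The last term is included only when $a_j(u)$ is free. In that case $\omega(a_j(u))$, defined in (3), is at least $w(u)>0$. Strictness gives $\sum_u\sigma(u)\le\ell(\kappa+2)$.

Put $\tau=\gamma\eta/(64\ell)$. Isolate the free nodes and the nodes with $\sigma(u)>\tau$, and keep their parents. Cut the remaining runs of each group greedily into intervals, called *bundles*, closing a bundle once its total $\sigma$ exceeds $\tau$. Each bundle has total at most $2\tau$. The number of cuts within groups is at most $X=O(\ell\kappa/\tau)$.

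In each bundle $B$, choose a *leader* $u'$ with probability $w(u')/w(B)$. Give all of $B$ the parent of its leader. The expectation of each $w^o(v)$ is unchanged. Moreover,

$$\mathbb E\sum_{u\in B}w(u)d(u,u')^z\le4\sum_{u\in B}w(u)d(u,\hat u)^z.\tag{4}$$

By (1) and (4), the expected left side of (P1) is at most

$$(1+\gamma)(1+21\gamma)T_j+8\eta T_j/\gamma\le(1+24\gamma)T_j.$$

Likewise, the expected left side of (P2) is at most $18\eta T_j+8\eta T_j=26\eta T_j$.

For a given leader, let $\psi$ be the sum of the contributions of $B$ to the rows (P1) and (3), divided by $T_j$ and $\omega(v)$ respectively. By (1) and (4), $\mathbb E\psi\le8\sum_{u\in B}\sigma(u)\le16\tau$. Forbid the leaders with $\psi>16\tau/\gamma$. They have probability at most $\gamma$, so renormalizing multiplies each expectation by at most $1/(1-\gamma)$.

Apply Lemma 2 with the bundles as items and $s=2\ell$. A contribution to (P2) is at most the corresponding contribution to (P1). The rounding therefore adds at most $\eta T_j$ to rows (P1) and (P2), and at most $\eta\,\omega(v)$ to row (3). The three totals are at most $(1+30\gamma)T_j$, $28\eta T_j$ and $(1+3\gamma)\omega(v)$. By (2), all levels in $J$ are valid. ∎

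**Theorem 3.** *Suppose the $n\ge2$ data points are distinct and $D\subseteq F$. Let $K$ be a set of $q$-meaningful sizes that contains all 1-meaningful sizes. In time $N^{\mathrm{poly}(q/\varepsilon)}$ we can construct a hierarchy with all sizes $n-1,\dots,1$ whose level of size $k$ costs at most*

$$(1+\varepsilon)\rho(K)\,\mathrm{OPT}_k\ \text{ if }k\in K,\qquad 2^{\mathrm{poly}(q/\varepsilon)}\,\mathrm{OPT}_k\ \text{ otherwise}.$$

**Proof.** Use accuracy $\varepsilon/3$ throughout. Take the hierarchy of Theorem 2(b), and use its costs as budgets. Make the input regular as in the proof of Theorem 2(a), with $R=2R_0$. Lemma 5 turns the hierarchy into a strict plan. Put $k_0=n$.

Consider a wide layer $b+1$, and regard $L_b$ as a data set with weights $w$. Since $w\le2m$, its optimal cost with $k\le k_b$ centers is at most $4C_b+4\,\mathrm{OPT}_k=O(\mathrm{OPT}_k)$. Lemma 1 gives nested partitions $Q_{k_b},\dots,Q_1$ of $L_b$. Here $Q_k$ has at most $k$ groups and weighted cost $O(\mathrm{OPT}_k)$.

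Order $L_b$ so that all these groups are intervals. Let $k^*$ be the smallest $k$ for which $Q_k$ costs at most $\eta T_{b+1}$. It exists because $Q_{k_b}$ has cost zero. Apply Lemma 9 to $Q_{k^*}$.

After doing this for every wide layer, all levels are valid. By Lemma 4, the sizes in $K$ have the claimed costs, and $m\le w$ holds everywhere.

Since $1\in K$, every missing size $k$ satisfies $k_{b+1}<k<k_b$ for some $b$. No size in this range is 1-meaningful, so

$$\mathrm{OPT}_{k-x}\le2^x\,\mathrm{OPT}_k\quad\text{for }0\le x\le k-k_{b+1}.\tag{5}$$

If layer $b+1$ is narrow, let the level of size $k$ be a copy of $L_{b+1}$. It costs at most $2T_b/\eta=O(\mathrm{OPT}_k/\eta)$.

Suppose the layer is wide and $k-X\ge\max\{k^*,k_{b+1}\}$. Cut the groups of $Q_{k-X}$ wherever the parent changes, and place each piece at the center of its group. There are at most $k$ pieces, because $Q_{k-X}$ refines $Q_{k^*}$. These levels are nested and refine $L_{b+1}$. By (1), $m\le w$ and (5), the cost is at most $2C_b+O(\mathrm{OPT}_{k-X})=O(2^X\mathrm{OPT}_k)$.

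For the remaining sizes in a wide layer, use a copy of $L_{b+1}$, of cost at most $2T_{b+1}$. If $k-X<k_{b+1}$, then (5) gives $T_{b+1}=O(2^X\mathrm{OPT}_k)$. Otherwise $k_{b+1}\le k-X<k^*$. Then $\eta T_{b+1}$ is less than the cost of $Q_{k-X}$, which is $O(2^X\mathrm{OPT}_k)$. ∎

## 7. Two case studies

### 7.1. k-Median clustering

Take $z=1$ and $F=D$, as in [1]. Lemma 8 selects the levels, and Theorem 3 with parameter $2q$ builds the tree.

**Corollary 1.** *Given $n\ge2$ distinct points of a metric space, in time $n^{\mathrm{poly}(q/\varepsilon)}$ we can find a set $K$ and a complete k-median hierarchy as follows. The set $K$ contains all $q$-meaningful sizes and only $2q$-meaningful ones. The hierarchy has ratio at most $(1+\varepsilon)\rho(K)$ on $K$, and at most $2^{\mathrm{poly}(q/\varepsilon)}$ elsewhere.*

The corollary needs no promise that the data are well clustered. The structure of the data only determines which sizes enter $K$.

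### 7.2. k-Means clustering

Now let $D$ lie in a Euclidean space of any dimension, with $z=2$. Define $\mathrm{OPT}_k$ and $\rho(K)$ using arbitrary centers.

**Corollary 2.** *Theorem 2(b) holds for Euclidean k-means, in time $n^{\mathrm{poly}(q/\varepsilon)}$ times a polynomial in the input length. So does Corollary 1, with $8q$ in place of $2q$.*

**Proof.** Put $t=\lceil9q/\varepsilon\rceil$. Let $F\supseteq D$ consist of the means of all multisets of $t$ data points. The mean of $t$ independent samples from a cluster has expected cost exactly $1+1/t$ times that of its centroid [21]. Restricting the centers to $F$ thus raises the optimal cost of every cluster by a factor of at most $1+1/t$.

For $q'\le4q$ we have $(1+\frac1{2q'})(1+\frac1t)\le1+\frac1{q'}$. So a size that is $q'$-meaningful in either model is $2q'$-meaningful in the other. Apply Theorem 2(b), or Lemma 8 followed by Theorem 3, to $F$, starting with parameter $2q$ and accuracy $\varepsilon/2$. The total loss on $K$ is at most $(1+\varepsilon/2)(1+1/t)^2\le1+\varepsilon$. All computations use only squared distances. ∎

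## 8. Hardness results

Without a condition on the sizes, no approximation scheme exists even for one level, unless P = NP [9,10]. We show that two further features of Theorem 2 are necessary.

Gap-ETH [22] states that, for some constants $c,\xi>0$, no $O(2^{c\nu})$-time algorithm distinguishes satisfiable 3-CNF formulas on $\nu$ variables from those in which every assignment falsifies at least a fraction $\xi$ of the clauses. For a suitable $\xi$, this distinction is NP-hard [23]. An $\alpha$-relaxed metric satisfies only $d(x,y)\le\alpha(d(x,u)+d(u,y))$ in place of the triangle inequality.

**Theorem 4.** *The following hold even if $F=D$ and $K$ consists of one 1-meaningful size.*

*(a) Under Gap-ETH, for $z\in\{1,2\}$, no algorithm achieves ratio $(1+\varepsilon)\rho(K)$ in all finite metrics in time $f(\varepsilon)N^{o(1/\varepsilon^z)}$, for any function $f$.*

*(b) For $z=1$ and every $\alpha>1$, there is an $\varepsilon>0$ for which achieving ratio $(1+\varepsilon)\rho(K)$ in $\alpha$-relaxed metrics is NP-hard.*

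**Proof.** Take a formula with $M$ clauses. Split its variables into $k$ equal blocks, adding unused variables if needed. Each block has $Q=2^{\lceil\nu/k\rceil}$ assignments. Create a location of weight $24/Q$ for each block assignment, and a location of weight $1/M$ for each clause. After scaling by $MQ$, these weights are realized by coinciding points.

Choose $r,\theta\in(0,1/2]$ with $24kr^z\le1$. Distinct locations have the following distances:

- $r$ between assignments of the same block;
- $1+\theta$ between a clause and a block assignment that makes none of its literals true;
- $1$ in all other cases.

Put $B=24k(1-1/Q)r^z\le1$ and $\theta'=(1+\theta)^z-1\in[\theta,5/4]$. A solution with one center in each block encodes an assignment. It costs $B+1+\theta'y$, where $y$ is the fraction of falsified clauses.

Suppose instead that a solution with at most $k$ centers leaves $e\ge1$ blocks empty. Compared with $B+1$, each empty block adds at least 12. There are at most $e$ centers beyond the first in each nonempty block, and each saves at most $\max\{24r^z/Q,1/M\}\le6$. The cost is therefore at least $B+7$. Consequently,

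$$\mathrm{OPT}_k=B+1+\theta'y_{\min},\qquad\mathrm{OPT}_{k-1}\ge B+7\ge2\,\mathrm{OPT}_k.$$

So $k$ is 1-meaningful, and $\rho(\{k\})=1$. An approximation with $\varepsilon=\xi\theta/3$ distinguishes $y_{\min}=0$ from $y_{\min}\ge\xi$.

(a) Take $r=\theta=1/t$ and $k=t^z/24$, where $t$ is a large multiple of 24. The distances form a metric, because a two-step path between locations not in one block has length at least $1+r$. We have $1/\varepsilon^z=O(k)$ and $N=O(kM2^{\nu/k})$. For a sufficiently large constant $t$, the assumed running time is $O(2^{c\nu})$, contradicting Gap-ETH.

(b) Take $k=\nu$, $r=1/(24k)$ and a rational constant $0<\theta\le\min\{\alpha-1,1/2\}$. A path between locations not in one block contains a step of length at least 1, and all distances are at most $\alpha$. Also, $r$ is the smallest positive distance. Hence $d$ is $\alpha$-relaxed. The instance has polynomial size, and $\varepsilon$ is a constant. ∎

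## 9. Conclusion

For fixed $q$, the best k-median or k-means hierarchy on any set of $q$-meaningful levels can be approximated arbitrarily well in polynomial time. The framework replaces almost all cluster sizes by capacities read from the data, so that errors do not accumulate along the tree. The algorithm is theoretical, and its exponent is large. It remains open to find the optimal exponent for many levels, and to decide whether the ratio on the other levels in Theorem 3 can be made polynomial in $q/\varepsilon$.
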